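# Minimax Learning Rates for Kernel Regression with the Absolute and Pinball Losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case order of the expected excess risk in kernel regression with the absolute and pinball losses. The kernel is bounded and positive semi-definite, the target is $L_K^r\varphi$ with $\varphi$ in a ball of $L^2$, the effective dimension has exponent $s$, and the conditional risk grows at least like a $q$-th power near its minimizer. Our upper and lower bounds agree up to constants for all $r>0$, $0<s\le1$, $1\le q\le\infty$ and any number of unlabeled inputs. The upper bound holds for every convex Lipschitz loss and is attained by a coefficient regularized scheme tuned with $r,s,q$. When $q<2$ and $r$ is large, unlabeled inputs improve the minimax rate by a power of the sample size. For example, with noise-free labels and no capacity assumption, the minimax $L^1$ error from $n$ inputs, of which $m$ are labeled, has order $m^{-r}+(mn)^{-1/2}$.

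**Key Words:** Coefficient regularization, Lipschitz loss, quantile regression, generalized gradient, minimax learning rates, unlabeled data.

## 1 Introduction

For the least square loss, the integral operator of the kernel provides a sharp description of the learning rates. This paper gives such a description for the absolute and pinball losses, which are neither smooth nor strongly convex.

Let $X$ be a separable metric space and let $\rho$ be a Borel probability distribution on $X\times\Re$, with marginal $\rho_X$ and conditional distributions $\rho(\cdot|x)$. Let $K$ be a continuous positive semi-definite kernel on $X$ with $K(x,x)\le1$. Its reproducing kernel Hilbert space is $(\mathcal H_K,\|\cdot\|_K)$, and $K_x=K(x,\cdot)$. The integral operator is $L_Kf=\int f(y)K_y\,d\rho_X(y)$.

**Definition 1.** *A Lipschitz loss is a convex function $V:\Re\to\Re_+$ with $|V(t)-V(t')|\le|t-t'|$.*

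The main example is the pinball loss $V_\tau(t)=\max\{\tau t,(\tau-1)t\}$, $0<\tau<1$. The absolute loss is $2V_{1/2}$.

Let $f^*$ be a measurable minimizer of the conditional risk, and put

$$\Delta(x,t)=\int\big[V(w-f^*(x)-t)-V(w-f^*(x))\big]\,d\rho(w|x),\qquad \mathcal D(f)=\int\Delta\big(x,f(x)-f^*(x)\big)\,d\rho_X. \tag{1}$$

Then $0\le\Delta(x,t)\le|t|$, and $\mathcal D(f)$ is the excess generalization error. Written in this way, it needs no moment condition on $w$.

Given an i.i.d. sample $z=((x_i,w_i))_{i=1}^m$, two classical algorithms are the Tikhonov scheme

$$\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^mV(w_i-f(x_i))+\lambda\|f\|_K^2\Big\} \tag{2}$$

and the coefficient regularized scheme with centers $y_1,\dots,y_m$,

$$\min_{\alpha\in\Re^m}\Big\{\frac1m\sum_{i=1}^mV(w_i-f_\alpha(x_i))+\lambda m\sum_{j=1}^m\alpha_j^2\Big\},\qquad f_\alpha=\sum_j\alpha_jK_{y_j}. \tag{3}$$

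Sheng and Xiang [19] analyzed (3) with generalized gradients. For $f^*=L_K\varphi$ and suitable centers, their bound gives the capacity independent rate $m^{-1/4}$, and it does not require $K$ to be positive semi-definite. They observed that the integral operator method of [20] does not apply to Lipschitz losses. We ask what the best possible rates are under the following three conditions.

**Definition 2.** *Fix $A\ge1$ and $\gamma>0$. For $r>0$, $0<s\le1$ and $1\le q\le\infty$, let $\mathcal P_K(r,s,q)$ be the set of distributions such that*

$$f^*=L_K^r\varphi\ \text{ a.e.},\qquad \|\varphi\|_{L^2(\rho_X)}\le A, \tag{4}$$

$$\mathcal N(t):=\operatorname{tr}\big(L_K(L_K+t)^{-1}\big)\le At^{-s}\qquad\text{for all }t>0, \tag{5}$$

$$\Delta(x,t)\ge\gamma\min\{|t|^q,|t|\}\qquad\text{for all }t\in\Re\text{ and a.e. }x. \tag{6}$$

*For $q=\infty$, condition (6) is dropped.*

Condition (5) always holds with $s=1$, which is the capacity independent case. For the pinball loss, (6) corresponds to a quantile of type $q$ in the sense of [21]. A conditional density bounded below near $f^*(x)$ gives $q=2$. A density with a pole of order $2-q$ at $f^*(x)$ gives $1<q<2$. Noise-free labels give $q=1$.

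For least squares, the optimal rate in the well-specified case is $m^{-2r/(2r+s)}$ [4, 6]. It has been extended to self-concordant losses [3, 16]. It has also been obtained for quantile regression with $1/2\le r\le1$ under density assumptions [14, 24]. Kalogridis [12] treats convex losses whose population score is locally linear. For $f^*\in\mathcal H_K$, the variance bound of Steinwart and Christmann [21] gives the exponent $q/(2(q-1+s))$ when $q\ge2$, and $1/(1+s)$ for all $q\le2$; see also [1].

Noise-free regression in the $L^2$ norm is studied in [2, 9, 11]. An upper bound of order $m^{-(1-s/2)}$, up to logarithms, is known for the approximation of a kernel mean from random centers [8]. Saturation is known for particular algorithms such as kernel ridge regression [13]. To our knowledge, the minimax rate over $\mathcal P_K(r,s,q)$ has not been determined in general.

Our results have the following features.

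- They cover all $r,s,q$ and lose no logarithmic factor. We assume no bound on the eigenfunctions, on $\|f^*\|_\infty$, or on the conditional density from above.
- The exponent changes its form at $q=2$. For $q<2$ and $s<1$, even the classical scheme (2) converges faster than the bound in [21].
- For $q<2$ and large $r$, the rate saturates for *every* algorithm. The reason is that condition (4) depends on the unknown marginal.
- We find the exact order of the gain from unlabeled inputs. In our algorithm they serve as additional centers.

## 2 Main Results

An algorithm knows $K$ and receives $n\ge m$ independent inputs $x_1,\dots,x_n$, of which the first $m$ are labeled. Supervised learning is the case $n=m$. By $n=\infty$ we mean that $\rho_X$ is known. The letters $C,c$ denote positive constants depending only on $r,s,q,A,\gamma$, and on $\tau$ in lower bounds.

Define

$$D=\max\big\{1,\ s+2r(q-1)+(1-s)(2-q)_+\big\},\qquad \theta=\theta(r,s,q)=\min\Big\{\frac rs,\ \frac12+\frac{2r-s}{2D}\Big\}, \tag{7}$$

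with $D=\infty$ when $q=\infty$. Put $\eta_1=m^{-1/D}$. Let $\mathcal R_1=m^{-\theta}$, except that $\mathcal R_1=\sqrt{\log(em)/m}$ when $2r=s<1$.

A second term appears in the case

$$r>1,\qquad q<2,\qquad n<\infty. \tag{8}$$

For $r>1$ put $\nu=\min\{r-1,\frac12\}$ and $\beta=s+2(1-s)\nu$. In case (8) define

$$\eta_2=\Big(\frac{n^{q-1}}m\Big)^{\frac1{1+(q-1)\beta}},\qquad \mathcal R_2=\frac{\eta_2^{(1-s)(\nu+1/2)}}{\sqrt{mn}}. \tag{9}$$

In all other cases put $\mathcal R_2=0$.

**Theorem 1.** *Let $V$ be a Lipschitz loss and $K$ a kernel as in Section 1. For all $r,s,q$ and $1\le m\le n\le\infty$ with $m$ finite, there is an algorithm $f_z$, depending on $r,s,q$, such that*

$$\sup_{\rho\in\mathcal P_K(r,s,q)}E\,\mathcal D(f_z)\le C(\mathcal R_1+\mathcal R_2). \tag{10}$$

**Theorem 2.** *Let $V=V_\tau$ and $\gamma\le\frac12\min\{\tau,1-\tau\}$. For all $r,s,q$ there is a kernel $K$ on a countable discrete space, with $K(x,x)\le1$, such that for all $m\le n\le\infty$ every algorithm $f_z$ satisfies*

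$$\sup_{\rho\in\mathcal P_K(r,s,q)}E\,\mathcal D(f_z)\ge c(\mathcal R_1+\mathcal R_2).$$

*For $q=1$ this remains true when the supremum is restricted to noise-free distributions, that is, those with $w=f^*(x)$ almost surely.*

Thus $\mathcal R_1+\mathcal R_2$ is the minimax rate in the worst case over kernels. For $q=2$ and $r\ge1/2$ it is the familiar $m^{-2r/(2r+s)}$. Substitution in (7) and (9) gives two further cases.

**Corollary 1.** *For $V$ and $\gamma$ as in Theorem 2, the capacity independent minimax rate ($s=1$, $q<\infty$) is*

$$m^{-r}+m^{-\frac{rq}{2r(q-1)+1}}+\frac1{\sqrt{mn}}.$$

*Unlabeled inputs can improve its order if and only if $r(2-q)>1$.*

**Corollary 2.** *Suppose the labels are noise-free and (4), (5) hold. The minimax value of $E\|f_z-f^*\|_{L^1(\rho_X)}$, in the worst case over kernels, has order $m^{-a}$, with $a$ given below. When $2r=s<1$ the order is $\sqrt{\log(em)/m}$ instead.*

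| range of $r$ | supervised ($n=m$) | known marginal ($n=\infty$) |
|---|---|---|
| $0<r\le s/2$ | $r/s$ | $r/s$ |
| $s/2<r\le1$ | $r+(1-s)/2$ | $r+(1-s)/2$ |
| $1<r\le3/2$ | $1+(1-s)(r-1/2)$ | $r+(1-s)/2$ |
| $r>3/2$ | $2-s$ | $r+(1-s)/2$ |

The same analysis applies to the two classical schemes.

**Theorem 3.** *Let $V$ be a Lipschitz loss, let $\rho\in\mathcal P_K(r,s,q)$, and take $\lambda=m^{-\theta}$.*

*(i) If $r=1/2$, the solution of (2) satisfies $E\,\mathcal D(f_z)\le Cm^{-\theta}$.*

*(ii) If $r=1$ and the centers are drawn i.i.d. from $\rho_X$, independently of $z$, the solution of (3) satisfies $E\,\mathcal D(f_z)\le C(m^{-\theta}+m^{-1})$.*

By Theorem 2, the rate in (i) is minimax optimal for the pinball loss. For $q<2$ and $s<1$ its exponent is $\frac12+\frac{1-s}{2(1+(q-1)s)}$, which exceeds $\frac1{1+s}$. The rate in (ii) is optimal whenever $\theta\le1$. In particular, (3) attains the optimal capacity independent rate $m^{-q/(2q-1)}$.

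We now describe the algorithm of Theorem 1. For a probability measure $\sigma$ on $X$, let $T$ be the integral operator of $K$ with respect to $\sigma$. We regard it as acting on $L^2(\sigma)$ or on $\mathcal H_K$. Let $\mu_1\ge\mu_2\ge\cdots$ be its positive eigenvalues and let $e_j\in\mathcal H_K$ be eigenfunctions that are orthonormal in $L^2(\sigma)$. For a filter $b$ and $k=\lceil m/2\rceil$, put

$$f_c=\sum_jc_j\,b(\mu_j)e_j,\qquad \hat c=\arg\min_{c\in\ell^2}\Big\{\frac1k\sum_{i=1}^kV(w_i-f_c(x_i))+\lambda\|c\|^2\Big\}. \tag{11}$$

Take $\eta=\min\{\eta_1,\eta_2\}$ in case (8), and $\eta=\eta_1$ otherwise. Then $1/m\le\eta\le1$. The filter is

$$b(\mu)=\begin{cases}\mu^r\,\mathbf 1\{\mu>m^{-1/s}\},& r<1/2,\\ \mu^{1/2}(1+\mu/\eta)^{\lceil r\rceil},& r\ge1/2.\end{cases} \tag{12}$$

The value of $\lambda$ is given in Section 4.

If $n=\infty$, we take $\sigma=\rho_X$ and $f_z=f_{\hat c}$. If $n<\infty$, let $N=k\lfloor(n+1)/k\rfloor$, so that $\max\{2k,n/2\}\le N\le n+1$. To predict at $x$, we let $\sigma$ be the empirical measure of $x_1,\dots,x_{N-1},x$ and set $f_z(x)=f_{\hat c}(x)$. This is a coefficient regularized scheme with these $N$ centers. Including the query point in the design is a device from [10]. Estimating $L_K$ from unlabeled inputs appears in [7].

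The results have some limits. The algorithm is not adaptive to $r,s,q$, and the bounds are in expectation. A particular kernel may allow faster rates. When $2r+s<1$, the targets in our lower bound need not be uniformly bounded, so we make no optimality claim under an additional bound on $\|f^*\|_\infty$.

Section 3 bounds the sample error. Section 4 bounds the approximation error and proves Theorems 1 and 3. Section 5 proves Theorem 2. We write $\langle\cdot,\cdot\rangle_\sigma$ and $\|\cdot\|_\sigma$ for the inner product and norm of $L^2(\sigma)$, and $q'=q/(q-1)$. We write $\mathcal D_\sigma$ for the functional in (1) with $\sigma$ in place of $\rho_X$.

## 3 Sample Error Analysis

In this section $\sigma$ is fixed, $f^*\in L^1(\sigma)$, and (6) holds $\sigma$-almost everywhere. For $q=\infty$ we require only $\Delta\ge0$. The pairs $(x_i,w_i)$, $i\le k$, are independent, $w_i$ has conditional law $\rho(\cdot|x_i)$, and the laws of the $x_i$ have average $\sigma$. These laws need not be equal. Let $g=(g_1,\dots,g_k)$ be an independent standard Gaussian vector.

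The functions $\sqrt{\mu_j}\,e_j$ are orthonormal in $\mathcal H_K$. Bessel's inequality therefore gives $\sum_j\mu_je_j(x)^2\le1$ for every $x$.

### 3.1 The generalized gradient

By convexity, (6) forces every generalized gradient of $\Delta(x,\cdot)$ at $t\ne0$ to have modulus at least $\gamma\min\{|t|^{q-1},1\}$. We use the condition in its dual form: for $|y|\le\gamma/2$ and all $t$,

$$yt-\tfrac12\Delta(x,t)\le\begin{cases}0,&q=1,\\ C|y|^{q'},&1<q<\infty.\end{cases} \tag{13}$$

Indeed, the left side is nonpositive if $q=1$ or $|t|\ge1$. Otherwise it is positive only when $|t|^{q-1}<2|y|/\gamma$, and then $yt\le C|y|^{q'}$.

Inequality (13) shows that the excess risk can absorb any part of the sampling noise that is uniformly small. Section 3.2 extracts such a part. We shall use three published facts.

(a) *Contraction* [17, Lemma 5]. Let $\epsilon_i$ be independent random signs, let $\phi_i$ be 1-Lipschitz, and let $t_i$ and $B$ be real functions of a parameter $c$. Then

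$$E\sup_c\Big[\sum_i\epsilon_i\phi_i(t_i(c))-B(c)\Big]\le E\sup_c\Big[\sum_i\epsilon_it_i(c)-B(c)\Big].$$

(b) *Gaussian concentration* [5, Theorem 5.6]. If $F:\Re^k\to\Re$ is $\ell$-Lipschitz, then $P(|F(g)-EF(g)|>t)\le2e^{-t^2/(2\ell^2)}$. Hence $E|F(g)|^p\le C_p\ell^p$ when $F$ is odd.

(c) *Matrix Laplace transform* [22, Lemma 3.4]. For independent bounded symmetric random matrices $Y_i$,

$$E\operatorname{tr}\exp\Big(\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log Ee^{Y_i}\Big).$$

### 3.2 The decomposition of the noise

Put $\xi_j=\frac1k\sum_ig_ie_j(x_i)$. Then $E\xi_j^2=1/k$.

**Proposition 1.** *Let $k\eta\ge1/2$ and $d=\#\{j:\mu_j>\eta\}$. There is a random function $u$, depending only on $(x_i,g_i)_{i\le k}$, with $|u|\le\gamma/6$ and the following properties. For every $p\ge2$,*

$$E\int|u|^p\,d\sigma\le C_p(k\eta)^{1-p/2}\,\frac dk. \tag{14}$$

*For every $M\ge0$ and every filter with $0\le b(\mu)\le\bar b\,(1+\mu/\eta)^M$,*

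$$E\sum_jb(\mu_j)^2\big(\xi_j-\langle u,e_j\rangle_\sigma\big)^2\le\frac{C_M}k\Big(\bar b^{\,2}d+\sum_{\mu_j\le\eta}b(\mu_j)^2\Big). \tag{15}$$

The proof alternates projection and truncation, as in the algorithm of Lyubarskii and Vershynin [15]. Here the projections shrink from step to step, and this avoids a logarithmic loss.

*Proof.* If $d=0$, take $u=0$. Otherwise put

$$\phi_x=\sum_{j\le d}e_j(x)e_j,\qquad \zeta=\frac1k\sum_ig_i\phi_{x_i}=\sum_{j\le d}\xi_je_j,\qquad S=\frac1k\sum_i\phi_{x_i}\otimes\phi_{x_i}.$$

The operator $S$ acts on the span of $e_1,\dots,e_d$ in $L^2(\sigma)$. Given the inputs, $\zeta$ is Gaussian with covariance $S/k$.

*Step 1: splitting $\zeta$.* We have $ES=I$, and each summand of $S$ has norm at most $1/(k\eta)\le2$. Since $e^y\le1+4y$ on $[0,2]$, fact (c) gives $E\operatorname{tr}e^S\le e^4d$.

Let $\Pi_0$ be the spectral projection of $S$ for $[0,1]$, and let $\Pi_l$ be the one for $(l^2,(l+1)^2]$, $l\ge1$. Put $\zeta_l=\Pi_l\zeta$. The map $g\mapsto\zeta_l$ is linear with norm at most $(l+1)/\sqrt k$. Since $y\le e^{y-l^2/2}$ for $y\ge l^2$,

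$$E\|\zeta_l\|_\sigma^2=\frac1kE\operatorname{tr}(S\Pi_l)\le e^{4-l^2/2}\,\frac dk. \tag{16}$$

*Step 2: the iteration.* Let $P_l$ be the projection onto the span of the $e_j$ with $\mu_j>2^l\eta$, and let $\gamma_l=\gamma/(12(l+1)^2)$. Starting from $v_0=\zeta_0$, define

$$u_l=\max\{-\gamma_l,\min\{\gamma_l,P_lv_l\}\},\qquad v_{l+1}=P_lv_l-u_l+\zeta_{l+1}.$$

All these terms vanish for large $l$. Summing the recursion gives

$$\zeta=u+v,\qquad u=\sum_lu_l,\qquad v=\sum_l(I-P_l)v_l.$$

Moreover $|u|\le\sum_l\gamma_l\le\gamma/6$.

Subtracting from a real number its truncation is an odd 1-Lipschitz operation. By induction, for fixed inputs the map $g\mapsto v_l\in L^2(\sigma)$ is odd and has Lipschitz constant at most $(l+1)^2/\sqrt k$.

Put $p_l(x)=\sum_{\mu_j>2^l\eta}e_j(x)^2$. Then $(P_lv_l)(x)$ is an odd function of $g$ with Lipschitz constant at most $(l+1)^2\sqrt{p_l(x)/k}$. We have $p_l\le(2^l\eta)^{-1}$ and $\int p_l\,d\sigma\le d$. So fact (b) gives, for $p\ge2$,

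$$E\int|P_lv_l|^p\,d\sigma\le C_p(l+1)^{2p}(2^lk\eta)^{1-p/2}\,\frac dk. \tag{17}$$

*Step 3: the residual.* Pointwise, $|P_lv_l-u_l|^2\le\gamma_l^{2-p}|P_lv_l|^p$. Take $p=4M+6$. By (16), (17) and $k\eta\ge1/2$,

$$\big(E\|v_l\|_\sigma^2\big)^{1/2}\le C_M(l+1)^{2p}\,2^{-l(M+1)}\sqrt{d/k}.$$

The operator $(I+T/\eta)^M(I-P_l)$ has norm at most $(1+2^l)^M$. Summing over $l$ gives

$$E\|(I+T/\eta)^Mv\|_\sigma^2\le C_M\,d/k.$$

This proves (15), because

$$\xi_j-\langle u,e_j\rangle_\sigma=\xi_j\mathbf 1\{\mu_j\le\eta\}+\langle v,e_j\rangle_\sigma.$$

For $p=2$, (14) follows from $u=\zeta-v$ and $E\|\zeta\|_\sigma^2=d/k$. For $p>2$, it follows from $|u_l|\le|P_lv_l|$, (17) and Minkowski's inequality. ∎

### 3.3 The sample error bound

Let $\Phi$ be a bounded measurable map from $X$ into a separable Hilbert space. Put $f_c(x)=\langle c,\Phi(x)\rangle$ and define $\hat c$ by the minimization in (11). Let $u$ be given by Proposition 1, and put

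$$Z=\frac1k\sum_ig_i\Phi(x_i)-\int u\,\Phi\,d\sigma.$$

For $q=\infty$ we take $\eta=1$. Then $d=0$, since $\mu_1\le1$, and so $u=0$.

**Proposition 2.** *For every fixed $c_0$ and every $\lambda>0$,*

$$E\,\mathcal D_\sigma(f_{\hat c})\le C\Big(\|f_{c_0}-f^*\|_{L^1(\sigma)}+\lambda\|c_0\|^2+\frac{E\|Z\|^2}\lambda+E\int|u|^{q'}d\sigma\Big). \tag{18}$$

*The last term is absent for $q=1$ and $q=\infty$.*

*Proof.* Put

$$\ell_c(x,w)=V(w-f_c(x))-V(w-f_{c_0}(x)),\qquad B(c)=\tfrac12\mathcal D_\sigma(f_c)+\tfrac\lambda2\|c-c_0\|^2,$$

$$G(c)=\frac1k\sum_i\big[E\ell_c(x_i,w_i)-\ell_c(x_i,w_i)\big].$$

The definition of $\hat c$ gives

$$\mathcal D_\sigma(f_{\hat c})\le\mathcal D_\sigma(f_{c_0})+G(\hat c)+\lambda\|c_0\|^2-\lambda\|\hat c\|^2.$$

Since $\|\hat c\|^2\ge\frac12\|\hat c-c_0\|^2-\|c_0\|^2$ and $\Delta(x,t)\le|t|$, it follows that

$$\tfrac12\mathcal D_\sigma(f_{\hat c})\le\|f_{c_0}-f^*\|_{L^1(\sigma)}+2\lambda\|c_0\|^2+\sup_c\,[G(c)-B(c)].$$

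The function $B$ is not random. We apply symmetrization, then fact (a), then Jensen's inequality with $g_i=\epsilon_i|g_i|$. This gives

$$E\sup_c[G(c)-B(c)]\le E\sup_c\Big[\frac2k\sum_i\epsilon_i\ell_c(x_i,w_i)-B(c)\Big]\le E\sup_c\Big[\frac{\sqrt{2\pi}}k\sum_ig_i(f_c-f_{c_0})(x_i)-B(c)\Big].$$

Now write

$$\frac1k\sum_ig_i(f_c-f_{c_0})(x_i)=\langle c-c_0,Z\rangle+\int u\,(f_c-f^*)\,d\sigma+\int u\,(f^*-f_{c_0})\,d\sigma.$$

For the first term, $\sqrt{2\pi}\langle c-c_0,Z\rangle-\frac\lambda2\|c-c_0\|^2\le\pi\|Z\|^2/\lambda$. The second term, together with $-\frac12\mathcal D_\sigma(f_c)$, is bounded by (13), because $\sqrt{2\pi}\,|u|\le\gamma/2$. The third is at most $C\|f_{c_0}-f^*\|_{L^1(\sigma)}$. ∎

For scheme (11) we have $\Phi(x)=(b(\mu_j)e_j(x))_j$, so $E\|Z\|^2$ is the left side of (15).

## 4 Approximation Error and Learning Rates

We next show how conditions (4) and (5) pass from $\rho_X$ to a random set of centers.

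**Proposition 3.** *Assume (4) and (5). Let $\sigma$ be the empirical measure of $N\ge2$ independent points $y_i$ with law $\rho_X$.*

*(i) For every $t>0$,*

$$E\sum_j\min\{\mu_j,t\}\le2At^{1-s},\qquad E\,\#\{j:\mu_j>t\}\le2At^{-s}. \tag{19}$$

*(ii) If $r<1/2$, then almost surely $f^*$ lies in the range of $T$ in $L^2(\sigma)$, and $E\|T^{-r}f^*\|_\sigma^2\le A^2$.*

*(iii) If $r\ge1/2$, $1/N\le\eta\le1$ and $M=\lceil r\rceil$, then*

$$\big(E\|(I+T/\eta)^{-M}f^*\|_K^2\big)^{1/2}\le C\Big(\eta^{r-1/2}+\mathbf 1\{r>1\}\,\frac{\eta^{(1-s)\nu}}{\sqrt N}\Big). \tag{20}$$

For $r\ge1/2$ we use the representative $f^*=L_K^{r-1/2}h$ with $\|h\|_K\le A$. By the spectral theorem, the bounds in Proposition 3 also hold for $\sigma=\rho_X$, with $N=\infty$.

We shall use the ridge identity, valid for any bounded operator $J$ between Hilbert spaces:

$$\min_a\big\{\|f-Ja\|^2+t\|a\|^2\big\}=t\langle f,(JJ^*+t)^{-1}f\rangle. \tag{21}$$

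On $\mathcal H_K$ put $R=\eta(T+\eta)^{-1}$ and $\bar R=\eta(L_K+\eta)^{-1}$. The first part of the next lemma is a resolvent bound of the kind used in [18]. We derive it from the sampling argument of [19, Proposition 2].

**Lemma 1.** *We have $ER\preceq(1+\frac1{N\eta})\bar R$ for every $N\ge1$. If $N\ge2$, $N\eta\ge1$ and $\psi\in\mathcal H_K$ is fixed, then*

$$E\|R(T-L_K)\psi\|_K^2\le\frac{48}N\int\psi^2\omega\,d\rho_X,\qquad \omega(x)=\langle K_x,\bar RK_x\rangle_K. \tag{22}$$

*Proof.* By (21),

$$\langle f,Rf\rangle_K=\min_{a\in\Re^N}\Big\{\Big\|f-\frac1N\sum_ia_iK_{y_i}\Big\|_K^2+\frac\eta N\sum_ia_i^2\Big\}. \tag{23}$$

Take $a_i=h(y_i)$ with $h=(L_K+\eta)^{-1}f$. Since $f-L_Kh=\eta h$, the expectation is at most

$$\eta^2\|h\|_K^2+\Big(\eta+\frac1N\Big)\|h\|_{\rho_X}^2.$$

Also $\eta^2\|h\|_K^2+\eta\|h\|_{\rho_X}^2=\langle f,\bar Rf\rangle_K$. This proves the first claim.

For the second, split the indices into two sets $I_1,I_2$, each of size at least $N/3$. Write

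$$(T-L_K)\psi=F_1+F_2,\qquad F_a=\frac1N\sum_{i\in I_a}\big(\psi(y_i)K_{y_i}-L_K\psi\big).$$

Let $T'$ and $R'$ be the analogues of $T$ and $R$ built from $I_2$. Then $T\succeq T'/3$, so $R^2\preceq R\preceq3R'$. The operator $R'$ is independent of $F_1$, and $ER'\preceq4\bar R$. Therefore

$$E\|RF_1\|_K^2\le12\,E\langle F_1,\bar RF_1\rangle_K\le\frac{12}N\int\psi^2\omega\,d\rho_X.$$

The same bound holds for $F_2$, and (22) follows. ∎

*Proof of Proposition 3.* (i) Operator convexity of the inverse gives $E(T+t)^{-1}\succeq(L_K+t)^{-1}$ on $\mathcal H_K$. Hence $E\operatorname{tr}(T(T+t)^{-1})\le\mathcal N(t)$. Now use $\min\{\mu,t\}\le2t\mu/(\mu+t)$.

(ii) By (21),

$$t\langle f^*,(T+t)^{-1}f^*\rangle_\sigma=\min_{h\in\mathcal H_K}\big\{\|f^*-h\|_\sigma^2+t\|h\|_K^2\big\}.$$

The expectation of this minimum is at most the corresponding minimum for $\rho_X$. Multiply by $t^{-1-2r}$ and integrate over $t>0$. The integral $\int_0^\infty t^{-2r}(\mu+t)^{-1}dt$ equals $C_r\mu^{-2r}$ for $\mu>0$ and is infinite for $\mu=0$. This gives both assertions.

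(iii) If $r\le1$, Lemma 1 gives

$$E\|Rf^*\|_K^2\le2\langle f^*,\bar Rf^*\rangle_K\le2A^2\eta^{2r-1}.$$

Let $r>1$. Since $R-\bar R=R(L_K-T)(L_K+\eta)^{-1}$, telescoping gives

$$\|R^Mf^*\|_K\le\|\bar R^Mf^*\|_K+\sum_{j=0}^{M-1}\|R(T-L_K)\psi_j\|_K,\qquad \psi_j=(L_K+\eta)^{-1}\bar R^jf^*.$$

The first term is at most $A\eta^{r-1/2}$.

Since $r-\nu\ge1$, we have $\psi_j=L_K^\nu\varphi_j$ with $\|\varphi_j\|_{\rho_X}\le A$. Put $t=\eta^{1-s}$ and split $\psi_j$ according to whether the eigenvalue of $L_K$ is at most $t$. The part with small eigenvalues has $L^2$ norm at most $At^\nu$. The other part has $\mathcal H_K$ norm, and hence supremum norm, at most $At^{\nu-1/2}$.

We have $0\le\omega\le1$ and $\int\omega\,d\rho_X=\eta\mathcal N(\eta)\le At$. Consequently $\int\psi_j^2\omega\,d\rho_X\le Ct^{2\nu}$, and (22) yields (20). ∎

**Proof of Theorem 1.**

*Step 1: reduction to the measure $\sigma$.* Let $n<\infty$. In computing $E\,\mathcal D(f_z)$, the query point is an independent draw from $\rho_X$. The function $f_{\hat c}$ is symmetric in the $N-k\ge N/2$ centers whose labels are not used, and the query point is one of them. Since $\Delta\ge0$,

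$$E\,\mathcal D(f_z)\le2E\,\mathcal D_\sigma(f_{\hat c}).$$

The joint law of $\sigma$ and $(x_i,w_i)_{i\le k}$ can be generated as follows. Draw an array of i.i.d. inputs with $k$ rows and $N/k$ columns. Choose $x_i$ uniformly from row $i$, and then draw $w_i$ from $\rho(\cdot|x_i)$. Given the array, the assumptions of Section 3 hold almost surely. We may therefore apply (18) conditionally, with $c_0$ depending on $\sigma$, and then average. For $n=\infty$ we apply (18) directly.

*Step 2: the last term of (18).* By (14) and (19), with Jensen's inequality when $q>2$, this term is at most $CU(\eta)$, where

$$U(\eta)=\begin{cases}\eta^{1-s}(m\eta)^{-q'/2},&1<q\le2,\\ (\eta^{-s}/m)^{q'/2},&2<q<\infty,\\ 0,&q\in\{1,\infty\}.\end{cases}$$

Let $D_0$ be the second entry of the maximum in (7). For $1<q<\infty$, comparing exponents gives

$$U(\eta)=\frac{\eta^{r-s/2}}{\sqrt m}\,\big(m\eta^{D_0}\big)^{-\frac1{2q-2}}.$$

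In case (8) with $q>1$, we also have

$$U(\eta)=\frac{\eta^{(1-s)(\nu+1/2)}}{\sqrt{mn}}\,\big(mn^{1-q}\eta^{1+(q-1)\beta}\big)^{-\frac1{2q-2}}.$$

Hence

$$U(\eta_1)\le\mathcal R_1,\qquad\text{and}\qquad U(\eta_2)=\mathcal R_2\ \text{ in case (8) with }q>1. \tag{24}$$

For our choice of $\eta$ it follows that $U(\eta)\le\mathcal R_1+\mathcal R_2$.

*Step 3: the case $r<1/2$.* Put $\eta_0=m^{-1/s}\le\eta$. Let $f_{c_0}$ be the projection of $f^*$ onto the $e_j$ with $\mu_j>\eta_0$, and let the other coordinates of $c_0$ be zero. Proposition 3(ii) gives

$$E\|c_0\|^2\le A^2,\qquad E\|f_{c_0}-f^*\|_\sigma\le A\eta_0^r\le A\mathcal R_1.$$

By (15) with $\bar b=\eta^r$, and by (19),

$$E\|Z\|^2\le\frac Cm\,E\sum_{\mu_j>\eta_0}\min\{\mu_j,\eta\}^{2r}\le\frac Cm\Big(\eta_0^{2r-s}+\int_{\eta_0}^\eta t^{2r-s-1}dt\Big)\le C\mathcal R_1^2.$$

The choice $\lambda=\mathcal R_1$ gives (10).

*Step 4: the case $r\ge1/2$.* Take $c_{0,j}=\langle f^*,e_j\rangle_\sigma/b(\mu_j)$. Then $f_{c_0}=f^*$ in $L^2(\sigma)$ and $\|c_0\|\le\|R^{\lceil r\rceil}f^*\|_K$. By (20),

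$$E\|c_0\|^2\le Ca^2,\qquad a=\eta^{r-1/2}+\mathbf 1\{r>1\}\,\eta^{(1-s)\nu}n^{-1/2}.$$

By (15) with $\bar b=\sqrt\eta$ and $M=\lceil r\rceil+1$, and by (19), we have $E\|Z\|^2\le C\eta^{1-s}/m$. The choice $\lambda=a^{-1}\sqrt{\eta^{1-s}/m}$ gives

$$E\,\mathcal D(f_z)\le C\Big(\frac{\eta^{r-s/2}}{\sqrt m}+\mathbf 1\{r>1\}\frac{\eta^{(1-s)(\nu+1/2)}}{\sqrt{mn}}+U(\eta)\Big).$$

The first term is at most $\mathcal R_1$, because $\eta\le\eta_1$. In case (8) the second term is at most $\mathcal R_2$, because $\eta\le\eta_2$. If $q\ge2$, it is at most $1/m\le\mathcal R_1$. In the remaining cases it vanishes. This proves (10). ∎

**Proof of Theorem 3.** We use Section 3 with $\sigma=\rho_X$, $k=m$ and $\eta=\eta_1$. By (24), the last term of (18) is at most $Cm^{-\theta}$. Put

$$H=\frac1m\sum_ig_iK_{x_i}-L_Ku.$$

(i) Take $\Phi(x)=K_x$ and $c_0=f^*$, so that $Z=H$. For almost every $x$, the function $K_x$ is orthogonal to the null space of $L_K$ in $\mathcal H_K$. Thus $E\|H\|_K^2$ is the left side of (15) with $b(\mu)=\sqrt\mu$. It is at most $C\eta^{1-s}/m=Cm^{-2\theta}$. Now apply (18).

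(ii) Condition on the centers and take $\Phi(x)=m^{-1/2}(K(x,y_j))_j$ and $c=\sqrt m\,\alpha$. Then $\|Z\|^2=\frac1m\sum_jH(y_j)^2$. Since $H$ is independent of the centers, (15) with $b(\mu)=\mu$ gives

$$E\|Z\|^2=E\|H\|_{\rho_X}^2\le C\eta^{2-s}/m=Cm^{-2\theta}.$$

Let $\sigma_0$ be the empirical measure of the centers, $T_0$ its integral operator, and $R_0=(I+mT_0)^{-1}$. Put $Q=\langle f^*,R_0f^*\rangle_K$. Lemma 1 gives $EQ\le2A^2/m$.

Choose $f_{c_0}=f^*-R_0f^*$, with the coefficients that attain the minimum in (23) for the parameter $1/m$. Then

$$\|c_0\|^2\le mQ,\qquad \|R_0f^*\|_K^2\le Q,\qquad \|R_0f^*\|_{\sigma_0}^2\le Q/m.$$

Put $\Gamma=\sup_{\|h\|_K\le1}\int|h|\,d(\rho_X-\sigma_0)$. Symmetrization and fact (a) give $E\Gamma\le2/\sqrt m$. Changing one center changes $\Gamma$ by at most $1/m$, so the Efron–Stein inequality [5] gives $E\Gamma^2\le5/m$. Therefore

$$E\|f_{c_0}-f^*\|_{L^1(\rho_X)}\le E\sqrt{Q/m}+E\big(\Gamma\sqrt Q\big)\le C/m.$$

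Inequality (18) completes the proof. ∎

## 5 Lower Bounds

Let $V=V_\tau$, $\tau_0=\min\{\tau,1-\tau\}$ and $\gamma\le\tau_0/2$. We work on the finite spaces

$$X_d=\{o\}\cup\{(j,a):1\le j\le d,\ a=\pm1\}.$$

Let $\chi_j$ equal $a$ at $(j,a)$ and zero elsewhere. For $\epsilon\in\{\pm1\}^d$, define marginals and targets by

$$\rho_{\epsilon,X}(j,a)=\frac p2(1+a\epsilon_j\vartheta),\qquad \rho_{\epsilon,X}(o)=1-pd,\qquad f_\epsilon=f_0+\sum_j\epsilon_jh_j\chi_j.$$

Here $f_0$ does not depend on $\epsilon$, and $h_j>0$. We assume

$$\frac1{2m}\le p\le\frac1{2d},\qquad 0\le\vartheta\le\frac12,\qquad np\vartheta^2\le1.$$

For $n=\infty$, the last condition means $\vartheta=0$. The next lemma is an instance of Assouad's method [23].

**Lemma 2.** *Suppose that $mp\le1$, or $q=\infty$, or $mp\,(4\max_jh_j)^{2q-2}\le1$. Then there are distributions $\rho_\epsilon$ with these marginals and targets, satisfying (6), such that every algorithm has*

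$$\max_\epsilon E\,\mathcal D(f_z)\ge c\sqrt{p/m}\,\sum_jh_j. \tag{25}$$

*If $mp\le1$, these distributions are noise-free.*

*Proof.* If $mp\le1$, let $w=f_\epsilon(x)$ and $\delta=\tau_0$. Then $\Delta(x,t)\ge\delta|t|$, and (6) holds.

If $mp>1$, put $\delta=\tau_0/(2\sqrt{mp})$. The label at $o$ is $f_0(o)$. At $x=(j,a)$ let $w=f_0(x)-h_j$ with probability $\tau-a\epsilon_j\delta$, and $w=f_0(x)+h_j$ otherwise. The slope of the conditional risk has modulus $\delta$ between these two values and at least $\tau_0$ outside them. The minimizer is $f_\epsilon(x)$, so again $\Delta(x,t)\ge\delta|t|$.

For $q<\infty$ and $|t|\le4h_j$, the hypothesis gives $\delta|t|\ge\gamma|t|^q$. For $|t|\ge4h_j$ we have $\Delta(x,t)\ge\tau_0|t|/2$. Thus (6) holds.

Let $\epsilon,\epsilon'$ differ only in coordinate $j$. At $(j,a)$, the Hellinger affinity of the two label distributions is at least $1-1/(mp)$. This is trivial if $mp\le1$. Otherwise it follows from

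$$\sqrt{\tau^2-\delta^2}+\sqrt{(1-\tau)^2-\delta^2}\ge1-2\delta^2/\tau_0.$$

Hence one unlabeled observation has affinity at least $1-p\vartheta^2$, and one labeled observation has affinity at least $1-\min\{p,\ p\vartheta^2+1/m\}$. Since $1-y\ge e^{-2y}$ on $[0,1/2]$, the laws $P_\epsilon,P_{\epsilon'}$ of the data have affinity at least $e^{-4}$. By the Cauchy–Schwarz inequality, $\int\min\{dP_\epsilon,dP_{\epsilon'}\}\ge e^{-8}/2$.

For any prediction at $(j,a)$, the two conditional excess risks sum to at least $2\delta h_j$. This point has mass at least $p/4$ under both marginals. Averaging over $\epsilon$ and summing over $j$ gives the lower bound $cp\delta\sum_jh_j$. In both cases $p\delta\ge c\sqrt{p/m}$, which proves (25). ∎

**Proof of Theorem 2.** It suffices to construct kernels on finite spaces for each pair $(m,n)$. The block diagonal kernel on the disjoint union of these countably many spaces then works for all $m,n$. Since $\mu/(\mu+t)\le(\mu/t)^s$, the inequality $\sum_j\mu_j^s\le1$ implies (5). Below, $\kappa$ and $\kappa_1$ are sufficiently small positive constants depending only on $r,s$.

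*The term $\mathcal R_1$.* Take $\vartheta=0$ and $f_0=0$. For numbers $0<\mu_j\le p$, put

$$K=\sum_j\frac{\mu_j}p\,\chi_j\otimes\chi_j,\qquad \Sigma=\sum_j\mu_j^{2r},\qquad h_j=\frac{\mu_j^{2r}}{\sqrt{p\Sigma}}.$$

Then $K(x,x)\le1$, and $L_K$ has the eigenpairs $(\mu_j,\chi_j/\sqrt p)$. Condition (4) holds because $\sum_jph_j^2\mu_j^{-2r}=1$. The right side of (25) equals $c\sqrt{\Sigma/m}$.

Suppose first that $2r\le s$ or $D=1$. This includes $q=1$. Take

$$p=\frac1{2m},\qquad d=m,\qquad \mu_j=\kappa\min\{1/m,\ j^{-1/s}\}.$$

For $s=1$, condition (5) is automatic. For $s<1$, it follows from

$$\mathcal N(t)\le\int_0^\infty\min\{1,\kappa y^{-1/s}/t\}\,dy=\frac{(\kappa/t)^s}{1-s}.$$

We have $\Sigma\ge c\max\{m^{s-2r},m^{1-2r/s}\}$, and $\Sigma\ge c\log(em)$ when $2r=s<1$. Lemma 2 gives the bound $c\mathcal R_1$ with noise-free labels.

Suppose next that $2r>s$ and $D>1$. Take $\eta=\eta_1$, $d=\lfloor\eta^{-s}\rfloor$ and $\mu_j=\kappa\eta$. Let $p=\eta/2$ if $q\le2$, and $p=\eta^s/2$ if $q>2$. Then $\sum_j\mu_j^s\le1$, and

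$$h_j^2\le4\kappa^{2r}\eta^{2r+s-1}\quad(q\le2),\qquad h_j^2\le4\kappa^{2r}\eta^{2r}\quad(q>2).$$

For finite $q$ this gives $mp\,(4h_j)^{2q-2}\le m\eta^D=1$. Since $\Sigma\ge c\eta^{2r-s}$, Lemma 2 again gives $c\mathcal R_1$.

*The term $\mathcal R_2$.* Assume (8). If $\eta_2>\eta_1$, then $q>1$. In that case $\mathcal R_2\le\mathcal R_1$ by (24), because $U$ is decreasing. We may therefore assume $\eta:=\eta_2\le\eta_1\le1$.

The target will be an exact eigenfunction of $L_K$ whose values depend on small changes of the marginal. Take

$$p=\frac\eta2,\qquad d=\lfloor\eta^{-s}\rfloor,\qquad \vartheta=\frac1{2\sqrt{n\eta}},\qquad h_j=h=\kappa_1\sqrt{\frac{\eta^\beta}n}.$$

Let $\chi_0=1$ at every point $(j,a)$, and let $\chi_0(o)=\mathbf 1\{r>3/2\}$. Put

$$K=\kappa\sum_{j=0}^d\chi_j\otimes\chi_j,\qquad S_\epsilon=\sum_{j=1}^d\epsilon_j\chi_j,\qquad B=\int\chi_0\,d\rho_{\epsilon,X}.$$

Thus $B=pd$ for $r\le3/2$, and $B=1$ for $r>3/2$.

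The operator $L_K$ is a positive rank-one perturbation of an operator with $d$ eigenvalues equal to $\kappa p$. Its largest eigenvalue is at most $2\kappa$. It has at most $d$ other positive eigenvalues, each at most $\kappa p$. So $\sum_j\mu_j^s\le(2\kappa)^s+\kappa^s\le1$, and (5) holds.

Direct computation gives

$$L_K\chi_0=\kappa(B\chi_0+p\vartheta S_\epsilon),\qquad L_KS_\epsilon=\kappa(pd\vartheta\chi_0+pS_\epsilon).$$

Let $t$ be the positive root of $pd\vartheta t^2+(B-p)t=p\vartheta$. It does not depend on $\epsilon$, and $p\vartheta/(2B)\le t\le1$. The function $\chi_0+tS_\epsilon$ is an eigenfunction of $L_K$ with eigenvalue $\kappa(B+pd\vartheta t)\ge\kappa B$. Its $L^2$ norm is at most $2\sqrt B$.

Take $f_0=(h/t)\chi_0$, so that $f_\epsilon=(h/t)(\chi_0+tS_\epsilon)$. We have $B^{3/2-r}\le\eta^{(1-\beta)/2}$ and $p\vartheta=\frac14\sqrt{\eta/n}$. Therefore

$$\|L_K^{-r}f_\epsilon\|_{L^2(\rho_{\epsilon,X})}\le\frac{4hB^{3/2-r}}{\kappa^rp\vartheta}\le\frac{16\kappa_1}{\kappa^r}\le1.$$

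This proves (4). Also, by (9),

$$mp\,(4h)^{2q-2}\le mn^{1-q}\eta^{1+(q-1)\beta}=1.$$

Lemma 2 now gives the lower bound

$$c\sqrt{p/m}\;dh\ \ge\ c\,\frac{\eta^{(1+\beta)/2-s}}{\sqrt{mn}}\ =\ c\,\mathcal R_2.$$

For $q=1$ we have $mp=1/2$, so the labels are noise-free. Since $\max\{\mathcal R_1,\mathcal R_2\}\ge(\mathcal R_1+\mathcal R_2)/2$, the theorem follows. ∎
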